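# The Approximation Threshold of Arbitrage Cascades under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A computational arbitrageur buys inference from several AI models and stops paying once a query is solved. Okati, Olmedo and Hardt (2026) show that, under diminishing returns, the best division of a budget among models can be computed efficiently. They deploy it as a *cascade*, which visits each model at most once. A budget is only a cap, however, and profit depends on the expected amount spent. We determine how well this amount can be minimized in their model. For every fixed target solve rate $1-\delta$, their allocation, deployed in a suitable greedy order, spends at most $(1+\delta)/(2\delta)$ times the optimum. Approximating the cheapest cascade within any smaller constant is NP-hard, even under repeated sampling. The hardness comes from never returning to a model. With $r$ visits per model, a convex program achieves the factor $(1+\delta^{-1/r})/2$. For fixed $r$ and small $\delta$, this is optimal up to an iterated logarithm of $1/\delta$ unless P = NP. With unrestricted visits, the same program gives a fully polynomial-time approximation scheme for repeated-sampling markets.

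## 1 Introduction

In computational arbitrage (Olmedo et al., 2026), an intermediary offers users a given solve rate and combines several models to deliver it cheaply. Okati et al. (2026) compute such a strategy in two steps. They first divide a per-query budget among the models so as to maximize the solve rate. This problem is NP-hard in general, but it becomes a concave maximization when spending has diminishing returns. They then order the funded models greedily and stop at the first success.

The first step optimizes the budget *allocated*. What the arbitrageur pays, and what their experiments report, is the expected amount *spent*. This leaves two questions. How much can be lost by fixing the allocation before considering early stopping? And could another efficient algorithm, choosing budgets and order together, do better?

We answer both questions exactly. Throughout, we keep their model: divisible budgets, known utility curves, verifiable answers, and strategies that treat all queries alike. Our contributions are the following.

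- **An exact threshold for cascades.** Under diminishing returns, their allocation can be ordered so that it spends at most $(1+\delta)/(2\delta)$ times the optimum at solve rate $1-\delta$. The factor is $4/3$ at a 40% target, $13/6$ at 70%, and $11/2$ at 90%. In explicit markets, every order of their allocation comes arbitrarily close to losing this factor. Unless P = NP, no polynomial-time algorithm for cascades guarantees a smaller one (Theorems 1 and 2).

- **The value of revisiting a model.** Under the same assumption, $r$ visits per model reduce the factor to $(1+\delta^{-1/r})/2$. For fixed $r$ and small $\delta$, we prove NP-hardness that matches this up to any fixed iterate of the logarithm (Theorems 3 and 4).

- **An efficiently computable frontier of expected spend.** In repeated-sampling markets, a schedule within $1+\varepsilon$ of the best unrestricted one can be found in polynomial time. It uses $O(1+\varepsilon^{-1}\log(1/\delta))$ visits per model (Theorem 3).

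## 2 The cheapest arbitrage cascade

There are $N$ models and a finitely supported query distribution $D$. After receiving $c$ dollars, model $i$ has failed on query $x$ with probability $e^{-\alpha_i(x;c)}$. Models are independent given the query, so an allocation $\mathbf c\in\mathbb R_{\ge0}^N$ fails with probability
$$F(\mathbf c)=\mathbb E_{x\sim D}\Big[e^{-\sum_i\alpha_i(x;c_i)}\Big].$$
Write $|\mathbf c|=\sum_i c_i$. We use the diminishing-returns condition of Okati et al., with continuity and the normalization at zero made explicit.

**Assumption 1.** Each $\alpha_i(x;\cdot):\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, non-decreasing and concave, and vanishes at $0$.

It follows that $F$ is continuous, non-increasing and convex, with $F(\mathbf 0)=1$.

The simplest case is a *repeated-sampling market*, where $\alpha_i(x;c)=a_{i,x}c$ for rates $a_{i,x}\ge0$. Independent attempts with price $q$ and success probability $p$ have rate $-\ln(1-p)/q$. Our computational statements concern such markets, with rational rates and query probabilities given in binary.

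A *schedule* $\sigma$ is a finite sequence of *visits*. Each visit gives one model a specified number of additional dollars, and execution stops at the first success. Let $\mathbf c(t)$, for $0\le t\le T$, be the cumulative allocation after the first $t$ dollars of the schedule. The *failure* of $\sigma$ is $F(\mathbf c(T))$, and its expected *spend* is
$$R(\sigma)=\int_0^T F(\mathbf c(t))\,dt .$$

An *$r$-visit schedule* visits each model at most $r$ times. A *cascade* is a 1-visit schedule, that is, an allocation together with an order. For cascades, $R$ is the expected spend defined by Okati et al.

Fix $\delta\in(0,1)$ such that some allocation has failure at most $\delta$. Let $\mathrm{OPT}_r$ be the infimum of spend over $r$-visit schedules with failure at most $\delta$. Let $\mathrm{OPT}_\infty$ be the same infimum without a limit on visits. Define
$$\rho_r(\delta)=\frac{1+\delta^{-1/r}}{2},\qquad\text{so that}\qquad \rho_1(\delta)=\frac{1+\delta}{2\delta}.$$

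We start with an ordering rule. To move from an allocation $\mathbf c$ to an allocation $\mathbf c'\ge\mathbf c$, repeatedly visit the remaining model whose full increment reduces $F$ the most per allocated dollar. We call this the *budget-greedy order*. The rule of Okati et al. divides by expected dollars instead. Proofs of all results are in Appendix B.

**Lemma 1.** Under Assumption 1, moving from $\mathbf c$ to $\mathbf c'\ge \mathbf c$ in the budget-greedy order adds at most
$$|\mathbf c'-\mathbf c|\cdot\frac{F(\mathbf c)+F(\mathbf c')}{2}$$
to the spend.

Let $\mathbf c^\star$ minimize $|\mathbf c|$ subject to $F(\mathbf c)\le\delta$. This is the allocation on the frontier of Okati et al. at solve rate $1-\delta$.

**Theorem 1.** Under Assumption 1, deploying $\mathbf c^\star$ in the budget-greedy order spends at most $\rho_1(\delta)\,\mathrm{OPT}_\infty\le\rho_1(\delta)\,\mathrm{OPT}_1$. In repeated-sampling markets, a cascade with failure at most $\delta$ and spend at most $(1+\varepsilon)\rho_1(\delta)\,\mathrm{OPT}_\infty$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

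Any other order of $\mathbf c^\star$, including that of Okati et al., achieves the factor $1/\delta$. Example 1 in Appendix A shows that no ordering rule for $\mathbf c^\star$ improves on $\rho_1(\delta)$. Our main result is that choosing the allocation differently does not help an efficient algorithm either.

**Theorem 2.** For every rational $\delta\in(0,1)$ and every $\varepsilon>0$, there is a constant $\gamma>0$ such that it is NP-hard to distinguish between repeated-sampling markets in which

- (a) some cascade has failure at most $\delta$ and spend at most $1$;
- (b) every cascade with failure at most $\delta+\gamma$ has spend at least $\rho_1(\delta)-\varepsilon$.

The reduction gives each model two uses. A short, early visit solves a private group of easy queries. A long, late visit helps with shared hard queries that are needed to reach the target. A cascade must choose one use for each model.

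In case (a), a small set of models can handle all hard queries, so the others can remove the easy queries first. In case (b), almost the same total budget suffices, but it must be spread over nearly all models. A typical easy query then waits through half of it. The spend per allocated dollar therefore rises from about $\delta$ to about $\delta+(1-\delta)/2$.

**Equal marginal returns leave room for a second arbitrageur.** At $\mathbf c^\star$, no transfer of budget raises the solve rate. Example 1 shows that a competitor can nevertheless offer the same solve rate, also with a cascade, at a fraction of the cost arbitrarily close to $1/\rho_1(\delta)$.

**Only large margins are always easy to find.** Suppose that users pay a fixed price per query for solve rate $s=1-\delta$. Say that a cascade has *margin* $g$ if it meets the target and spends a fraction $1-g$ of the price. The critical margin in repeated-sampling markets is
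$$1-\frac1{\rho_1(\delta)}=\frac{s}{2-s},$$
which is about 54% at $s=0.7$. For any fixed $g$ above this value, Theorem 1 finds a profitable cascade whenever one of margin $g$ exists. For any fixed positive $g$ below it, Theorem 2 makes it NP-hard to distinguish a market with margin at least $g$ from one in which every cascade that meets the target loses money.

## 3 Revisiting models

Under repeated sampling, returning to a model just means drawing more samples. For other utility curves, it requires pausing and resuming the model's computation. We show that this option removes the hardness of approximation, and we quantify how many returns are needed.

Set $y_j=\delta^{j/r}$ for $0\le j\le r$ and consider the program
$$
\begin{aligned}
\text{minimize}\quad&\sum_{j=1}^r y_j\,|\mathbf c^j-\mathbf c^{j-1}|\\
\text{subject to}\quad&\mathbf 0=\mathbf c^0\le\mathbf c^1\le\dots\le\mathbf c^r,\qquad F(\mathbf c^j)\le y_j\quad(1\le j\le r).
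\end{aligned}\tag{1}
$$
Its objective is linear and its feasible set is convex. For $r=1$ it computes $\mathbf c^\star$. We deploy a solution in $r$ rounds, where round $j$ moves from $\mathbf c^{j-1}$ to $\mathbf c^j$ in the budget-greedy order.

**Theorem 3.** Under Assumption 1, an optimal solution of (1) gives an $r$-visit schedule with failure at most $\delta$ and spend at most $\rho_r(\delta)\,\mathrm{OPT}_\infty$. In repeated-sampling markets, this guarantee can be achieved up to a factor $1+\varepsilon$ in spend, in time polynomial in the input length, $r$ and $\log(1/\varepsilon)$.

For $\varepsilon\le1$ and $r=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$, we have $\rho_r(\delta)\le(1+e^\varepsilon)/2\le1+\varepsilon$. Theorem 3 therefore gives a fully polynomial-time approximation scheme for $\mathrm{OPT}_\infty$. At a 90% target, the guarantee improves from $5.5$ with one visit to less than $2.09$ with two and less than $1.39$ with four.

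The exponent $1/r$ cannot be improved. Let $\ln^{(h)}$ denote the $h$-fold iterated logarithm.

**Theorem 4.** For all integers $r,h\ge1$, there are $\kappa,\delta_0>0$ such that, for every rational $\delta\in(0,\delta_0)$, it is NP-hard to distinguish between repeated-sampling markets in which

- (a) some cascade has failure at most $\delta^2$ and spend at most $1$;
- (b) every $r$-visit schedule with failure at most $\delta$ has spend at least $\kappa\,\delta^{-1/r}/\ln^{(h)}(1/\delta)$.

Here the algorithm may use $r$ visits and fail with probability $\delta$, while the benchmark uses one visit and fails with probability $\delta^2$. This adds information even for $r=1$. In the markets of Theorem 2, the target is close to the highest attainable solve rate. In those of Theorem 4, every query is solvable, and the hardness survives a large relaxation of the target.

Limiting visits also has a price that is independent of computation.

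**Proposition 1.** For fixed $r$, the supremum of $\mathrm{OPT}_r/\mathrm{OPT}_\infty$ over markets satisfying Assumption 1 is $\Theta(\delta^{-1/r})$ as $\delta\to0$. The lower bound holds in repeated-sampling markets with $4r+1$ models.

**High reliability calls for logarithmically many visits.** By Theorem 3, $O(\log(1/\delta))$ visits per model suffice to come within a constant factor of $\mathrm{OPT}_\infty$ as $\delta\to0$. Example 2 shows that this many can be necessary under Assumption 1, even with two models and two queries.

## 4 Further related work

**Computational arbitrage and model cascades.** The closest work is Okati et al. (2026), from which we take the model and the convexity of $F$. They prove that exact allocation and exact ordering are NP-hard, using models that succeed deterministically. They give no approximation guarantee for spend. Shankar et al. (2026) prove NP-hardness of designing task cascades, and Dean et al. (2026) prove it for choosing how often to query each of several classifiers. Liu et al. (2026) optimize cascades when only the models' individual success rates are known. Our lower bounds concern the joint choice of budgets and order, in markets where allocation alone is easy.

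**Algorithm portfolios and min-sum set cover.** Min-sum set cover has approximation threshold $4$ (Feige et al., 2004). The same threshold holds for interleaving heuristics with arbitrary running-time distributions to minimize expected solution time (Streeter et al., 2007; see also Streeter and Smith, 2008). The budget-greedy order is the standard greedy rule of this literature. With diminishing returns and a target solve rate, we find a different picture: unrestricted schedules admit an approximation scheme, while the threshold for cascades grows without bound as $\delta\to0$.

**Scheduling and limited adaptivity.** Lemma 1 resembles the area arguments behind 2-approximations for precedence-constrained scheduling (Chekuri and Motwani, 1999). Program (1) borrows the geometric grid of interval-indexed relaxations (Hall et al., 1997) and places it on failure probabilities. Trade-offs with exponent $1/r$ also occur for $r$ rounds of adaptivity in stochastic covering (Agarwal et al., 2019). There, rounds limit the feedback available to an algorithm. Here, every schedule observes success immediately.

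**Hypergraph coloring.** Both of our reductions start from the hardness theorem of Guruswami and Lee (2018) for rainbow-colorable hypergraphs. The near-perfect balance of their colorings is what makes the constant in Theorem 2 exact.

## 5 Conclusion

Diminishing returns make budget allocation tractable, but the cheapest cascade remains hard to approximate. Its threshold at solve rate $1-\delta$ is $(1+\delta)/(2\delta)$, and the allocation of Okati et al. attains it when suitably ordered. Better worst-case guarantees become possible when the arbitrageur returns to models it has already tried.

For $r\ge2$, our computational bounds differ by an iterated logarithm, and the exact threshold remains open. All of our bounds are worst-case. We have not measured how much revisiting saves in current model markets.

## A Additional examples

**Example 1 (The optimal allocation loses $\rho_1(\delta)$ in every order).** Fix $0<\xi<1-\delta$ and a large rate $M$. The market has $n$ specialists and one generalist. For each specialist $i$, there are two queries:

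- an easy query of probability $(1-\delta-\xi)/n$, on which specialist $i$ has rate $M$;
- a hard query of probability $(\delta+\xi)/n$, on which specialist $i$ has rate $n$ and the generalist has rate $1$.

All other rates are zero.

Dividing a positive generalist budget equally among the specialists leaves the hard queries unaffected and strictly helps the easy ones. By strict convexity and symmetry, $\mathbf c^\star$ therefore gives each specialist $C/n$, where $C=|\mathbf c^\star|$.

By Jensen's inequality, the hard queries contribute at least $(\delta+\xi)e^{-t}$ to $F(\mathbf c(t))$ in any schedule. Hence $C\ge\tau:=\ln(1+\xi/\delta)$, and the hard queries contribute at least $\delta\tau$ to the spend. The easy query of the $j$th specialist in the order pays at least $(j-1)C/n$. Every order of $\mathbf c^\star$ thus spends at least
$$\tau\Big(\delta+(1-\delta-\xi)\frac{n-1}{2n}\Big).$$

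Now give each specialist $M^{-1/2}$ dollars, and then give the generalist $\tau$. The failure is at most $\delta e^{-n/\sqrt M}+e^{-\sqrt M}$, which is below $\delta$ for large $M$. The spend is at most $n/\sqrt M+\tau(\delta+\xi+e^{-\sqrt M})$. Let $M\to\infty$, then $n\to\infty$ and $\xi\to0$. The ratio of the two bounds tends to $\rho_1(\delta)$.

**Example 2 (Logarithmically many visits are necessary).** There are two equally likely queries and two models. Model $i$ has $\alpha_i(x_i;c)=\ln(1+c)$ and never solves the other query. Thus
$$F(\mathbf c)=\frac1{2(1+c_1)}+\frac1{2(1+c_2)}.$$
Alternating in ever smaller steps until $c_1=c_2=1/\delta-1$ shows that $\mathrm{OPT}_\infty\le2\ln(1/\delta)$.

Take an $r$-visit schedule with failure at most $\delta$, and pad it with empty visits to length $2r$. Let $P_j=1+\max(c_1,c_2)$ after $j$ visits. Then $P_0=1$ and $P_{2r}\ge1/\delta$. Visit $j$ has length at least $P_j-P_{j-1}$, and the idle model keeps $F\ge1/(2P_{j-1})$ throughout it. By the inequality of arithmetic and geometric means, the spend is at least
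$$\frac12\sum_{j=1}^{2r}\Big(\frac{P_j}{P_{j-1}}-1\Big)\ge r\big(\delta^{-1/(2r)}-1\big).$$
With $A=\ln(1/\delta)/(2r)$, this gives $\mathrm{OPT}_r/\mathrm{OPT}_\infty\ge(e^A-1)/(4A)$. A bounded ratio therefore requires $r=\Omega(\log(1/\delta))$.

## B Proofs

### B.1 Upper bounds

**Proof of Lemma 1.** Let $\mathbf d=\mathbf c'-\mathbf c$ and $L=|\mathbf d|$. We use induction on the number of positive coordinates of $\mathbf d$. The case $\mathbf d=\mathbf 0$ is trivial.

Let $\Delta_i$ be the decrease in $F$ when only coordinate $i$ is raised from $c_i$ to $c_i'$. Let $\phi(x)$ be the failure probability on $x$ at $\mathbf c$, and put $s_i(x)=e^{\alpha_i(x;c_i)-\alpha_i(x;c_i')}\in[0,1]$. Then
$$F(\mathbf c)-F(\mathbf c')=\mathbb E\Big[\phi\cdot\Big(1-\prod_i s_i\Big)\Big]\le\sum_i\mathbb E[\phi\cdot(1-s_i)]=\sum_i\Delta_i .$$
The first model $i$ in the order maximizes $\Delta_i/d_i$ among models with $d_i>0$. Hence
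$$L\Delta_i\ge d_i\big(F(\mathbf c)-F(\mathbf c')\big).\tag{2}$$

By convexity of $F$, the first visit adds at most $d_i(F(\mathbf c)-\Delta_i/2)$ to the spend. By induction, the remaining visits add at most $(L-d_i)(F(\mathbf c)-\Delta_i+F(\mathbf c'))/2$. These bounds sum to
$$L\,\frac{F(\mathbf c)+F(\mathbf c')}2+\frac{d_i\big(F(\mathbf c)-F(\mathbf c')\big)-L\Delta_i}{2},$$
and the last term is nonpositive by (2). ∎

**Proof of Theorems 1 and 3.** The feasible set of (1) is closed and nonempty, and the objective is at least $\delta|\mathbf c^r|$. So the minimum is attained. Denote it by $V_r$.

*The program is a lower bound.* Take any schedule with failure at most $\delta$. Let $t_j$ be the first time at which $F(\mathbf c(t))\le y_j$, so that $t_0=0$. The points $\mathbf c^j=\mathbf c(t_j)$ are feasible for (1), and $|\mathbf c^j-\mathbf c^{j-1}|=t_j-t_{j-1}$. Since $F(\mathbf c(t))>y_j$ before $t_j$, the spend is at least $\sum_j y_j(t_j-t_{j-1})$. Hence $V_r\le\mathrm{OPT}_\infty$.

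*Deploying a solution.* By Lemma 1, any feasible point of (1) gives an $r$-visit schedule with failure at most $\delta$ and spend at most
$$\sum_{j=1}^r\frac{y_{j-1}+y_j}{2}\,|\mathbf c^j-\mathbf c^{j-1}|=\rho_r(\delta)\sum_{j=1}^r y_j\,|\mathbf c^j-\mathbf c^{j-1}| .$$
This proves both approximation guarantees. For $r=1$, we have $V_1=\delta|\mathbf c^\star|$. Every order of $\mathbf c^\star$ spends at most $|\mathbf c^\star|$, which gives the factor $1/\delta$ stated after Theorem 1.

*Running time.* Consider a repeated-sampling market. Let $a_{\min}$ and $a_{\max}$ be its smallest and largest positive rates. Let $p_0$ be the probability of the queries on which all rates are zero. The target is attainable, so $p_0<\delta$. Put $\Lambda=2/((\delta-p_0)a_{\min})$, and use the increments $\mathbf d^j=\mathbf c^j-\mathbf c^{j-1}\ge\mathbf 0$ as variables.

Every point with $\mathbf d^1\ge\Lambda\mathbf 1$ satisfies all failure constraints with slack at least $(\delta-p_0)/2$. In particular, $V_r\le N\Lambda$, and an optimal solution has $|\mathbf c^r|\le N\Lambda/\delta$. Since $F(\mathbf c)\ge1-a_{\max}|\mathbf c|$, we also have $V_r\ge\delta(1-\delta)/a_{\max}$. All these bounds have polynomial bit length.

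The function $F$ and its gradient can be evaluated to any required precision. The ellipsoid method (Grötschel et al., 1988) therefore finds nonnegative increments with objective at most $V_r+\xi$ and constraint violations at most $\xi$. Its running time is polynomial in the input length, $r$ and $\log(1/\xi)$. Mixing in the point $(\Lambda\mathbf 1,\mathbf 0,\dots,\mathbf 0)$ with weight $2\xi/(\delta-p_0)$ restores feasibility.

Finally, choosing each greedy ratio within $\xi$ of the maximum increases the bound of Lemma 1 by at most $\xi L^2/2$. We can thus take $\log(1/\xi)$ polynomial in the input length, $\log r$ and $\log(1/\varepsilon)$ and make the total error at most $\varepsilon V_r$. ∎

### B.2 From hypergraphs to markets

A *weighted hypergraph* $(V,E)$ has positive rational weights $\mu_v$ on vertices and $\nu_f$ on edges, each family summing to $1$. Call it *$(\eta,\beta)$-dense* if every vertex set of weight at least $\eta$ contains edges of total weight at least $\beta$. We use the following published result.

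**Theorem (Guruswami and Lee, 2018).** For all integers $Q,k\ge2$ and every $\eta\in(0,1)$, there is $\beta\in(0,1]$ such that it is NP-hard to distinguish the following cases for a weighted $Qk$-uniform hypergraph.

- *Rainbow case:* the vertices can be colored with $k$ colors so that every edge contains at least $Q-1$ vertices of each color.
- *Dense case:* the hypergraph is $(\eta,\beta)$-dense.

In the dense case, every vertex has weight less than $\eta$, because a single vertex contains no edge.

Both reductions have one model for each vertex. We write budgets as $c_v=\mu_v z_v$, so that $|\mathbf c|=\sum_v\mu_vz_v$. We specify a query by its failure probability $\exp(-\sum_v\lambda_vz_v)$, which means that model $v$ has rate $\lambda_v/\mu_v$ on it. Multiplying all rates by a rational $S>0$, and dividing all budgets by $S$, preserves failure and divides spend by $S$. We use this to normalize case (a) of each theorem.

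### B.3 The threshold for cascades

**Proof of Theorem 2.** Let $k$ be a large integer with $1/k<\min(\delta,1-\delta)$. Apply the Guruswami–Lee theorem with $Q=k$ and $\eta=1/k$, so that edges have $k^2$ vertices. Put $B=\lceil\ln(8/\beta)\rceil$, and choose a rational $\gamma$ with
$$\frac{\beta e^{-Bk^2}}{4k}\le\gamma\le\frac{\beta e^{-Bk^2}}{3k}.\tag{3}$$
Then $\gamma<1/k$. Put $M=\lceil k\ln(2/\gamma)\rceil$ and $m=1-\delta+\gamma-1/k\in(0,1)$. The market has the following queries.

| Query | Probability under $D$ | Failure probability |
|---|---|---|
| One unsolvable query | $\delta-\gamma$ | $1$ |
| An easy query for each $v\in V$ | $m\mu_v$ | $\exp(-Mz_v)$ |
| A hard query for each $f\in E$ | $\nu_f/k$ | $\exp(-B\sum_{v\in f}z_v)$ |

The probabilities sum to $1$, the target is attainable, and the construction takes polynomial time.

*Rainbow case.* Let $W$ be a color class of minimum weight, so that $\mu(W)\le1/k$. First visit each $v\notin W$ with $z_v=1/k$. Then visit each $v\in W$ with $z_v=(k^2+1)/(k-1)$.

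At the end, every easy query fails with probability at most $e^{-M/k}\le\gamma/2$. Every edge contains at least $k-1$ vertices of $W$. By (3), the hard queries therefore contribute at most
$$\frac1k e^{-B(k^2+1)}\le\frac{\beta e^{-Bk^2}}{8k}\le\frac\gamma2$$
to the failure. The total failure is at most $\delta$.

The first stage allocates at most $1/k$ dollars. After it,
$$F\le(\delta-\gamma)+\frac1k+\mu(W)+\frac\gamma2\le\delta+\frac2k .$$
The second stage allocates at most $(k^2+1)/(k(k-1))$ dollars. The spend is thus at most
$$S_k=\frac1k+\Big(\delta+\frac2k\Big)\frac{k^2+1}{k(k-1)}.$$

*Dense case.* Take a cascade with failure at most $\delta+\gamma$. Let $H$ be the set of vertices whose final budget satisfies $z_v\ge1$.

Suppose that $\mu(V\setminus H)\ge1/k$. Then edges of total weight at least $\beta$ lie inside $V\setminus H$, and each corresponding query fails with probability at least $e^{-Bk^2}$. By (3), the failure is at least $\delta-\gamma+3\gamma$, a contradiction. Hence $\mu(H)>1-1/k$.

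Each $v\in H$ has a single visit, of length at least $\mu_v$. The unsolvable query pays for all these visits. The easy query of $v\in H$ pays in full for every visit preceding that of $v$, since no other model can solve it. Writing $u\prec v$ for the order of the cascade, we have
$$\sum_{\substack{u,v\in H\\u\prec v}}\mu_u\mu_v=\frac12\Big(\mu(H)^2-\sum_{v\in H}\mu_v^2\Big)\ge\frac12\Big(\mu(H)^2-\frac1k\Big),$$
because every vertex has weight less than $1/k$. For large $k$, the spend is therefore at least
$$S_k'=\Big(\delta-\frac1k\Big)\Big(1-\frac1k\Big)+\frac12\Big(1-\delta-\frac1k\Big)\Big(\Big(1-\frac1k\Big)^2-\frac1k\Big).$$

As $k\to\infty$, we have $S_k\to\delta$ and $S_k'\to(1+\delta)/2$. Fix $k$ with $S_k'/S_k\ge\rho_1(\delta)-\varepsilon$, and multiply all rates by $S_k$. The constant $\gamma$ depends only on $k$, and hence only on $\delta$ and $\varepsilon$. ∎

### B.4 Lower bounds for $r$ visits

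Given a weighted hypergraph and a rational $\theta\in(0,1/3]$, define its *layered market* as follows. Put $m_j=\theta^j$ for $1\le j\le r$, and $m_0=1-\sum_{j=1}^r\theta^j$. Then
$$\frac{\theta^j}{2}\le m_j\le\theta^j,\qquad\sum_{i>j}m_i\le2\theta^{j+1}\qquad(0\le j\le r).$$
For each level $j\in\{0,\dots,r\}$ and each edge $f$, there is a query of probability $m_j\nu_f$ with failure probability
$$\exp\Big(-\theta^j\sum_{v\in f}z_v\Big).$$

If the hypergraph is dense, a cheap schedule must work on each of these $r+1$ levels separately, using most of the models each time. The next lemma makes this precise.

**Lemma 2.** Let $\eta=1/(4r)$. Suppose that the hypergraph is $(\eta,\beta)$-dense, its edges have at most $K$ vertices, and its vertices have weight less than $\eta$. Put $b=\beta e^{-K}$. If $b\theta^r>\delta$, then every $r$-visit schedule with failure at most $\delta$ in the layered market spends at least $\eta b/(2\theta)$.

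*Proof.* Suppose that such a schedule has spend $R<\eta b/(2\theta)$. Let
$$I_j(t)=\{v:z_v(t)<\theta^{-j}\}.$$
A level-$j$ query whose edge lies inside $I_j(t)$ has failure probability at least $e^{-K}$ at time $t$. By density,
$$\mu(I_j(t))\ge\eta\quad\Longrightarrow\quad F(\mathbf c(t))\ge bm_j.\tag{4}$$

Since $bm_r>\delta$, we have $\mu(I_r(T))<\eta$ at the final time $T$. The sets $I_j(t)$ grow with $j$ and shrink with $t$. So for each $j$ there is a first time $t_j$ with $\mu(I_j(t_j))<\eta$, and $t_0\le\dots\le t_r$.

Integrating (4) over $[0,t_j)$ gives $R\ge t_jb\theta^j/2$. Since $\sum_v\mu_vz_v(t_j)=t_j$, Markov's inequality yields
$$\mu\{v:z_v(t_j)\ge\theta^{-j-1}\}\le t_j\theta^{j+1}\le\frac{2R\theta}{b}<\eta .$$

Discard the following vertices:

- those in $I_j(t_j)$ for some $0\le j\le r$;
- those with $z_v(t_j)\ge\theta^{-j-1}$ for some $0\le j<r$;
- those with a visit containing one of $t_0,\dots,t_{r-1}$ in its interior.

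The last group has at most $r$ vertices. The discarded weight is therefore less than $(3r+1)\eta\le1$, so some vertex $v$ remains. It satisfies
$$0<z_v(t_0)<z_v(t_1)<\dots<z_v(t_r).$$
Thus $v$ receives money in each of the $r+1$ intervals $(0,t_0),(t_0,t_1),\dots,(t_{r-1},t_r)$. None of its visits crosses a boundary between these intervals. It has at least $r+1$ visits, a contradiction. ∎

In both applications below, $b\le1$ is independent of $\delta$. We choose a rational $\theta$ with
$$(\delta/b)^{1/r}<\theta\le2(\delta/b)^{1/r}.$$
For small $\delta$, we have $\theta\le1/3$, and the lower bound of Lemma 2 is at least
$$\frac{\eta\,b^{1+1/r}}{4}\,\delta^{-1/r}.\tag{5}$$

**Proof of Theorem 4.** Apply the Guruswami–Lee theorem with $Q=2$, $k=(r+1)h$ and $\eta=1/(4r)$. Construct the layered market with $K=2k$ and $\theta$ as above. In the dense case, Lemma 2 gives the lower bound (5).

For the rainbow case, define
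$$\tau_h=2\ln(1/\delta),\qquad\tau_s=\ln\tau_{s+1}\quad(1\le s<h),\qquad\tau_0=0.$$
For small $\delta$, we have $1\le\tau_1\le\dots\le\tau_h$ and $\tau_1\le2\ln^{(h)}(1/\delta)$.

Label the colors by pairs $(j,s)$ with $0\le j\le r$ and $1\le s\le h$. Visit the color classes in lexicographic order, and give each vertex of color $(j,s)$ the budget $z_v=\theta^{-j}\tau_s$. This schedule is a cascade.

Every edge contains every color. After class $(j,s)$, each level-$j$ query therefore fails with probability at most $e^{-\tau_s}$. In particular, the final failure is at most $e^{-\tau_h}=\delta^2$.

While class $(j,s)$ runs, we bound the earlier levels, level $j$ and the later levels separately to obtain
$$F\le\delta^2+\theta^je^{-\tau_{s-1}}+2\theta^{j+1}.$$
The class allocates at most $\theta^{-j}\tau_s$ dollars. Since $\theta^{-j}\le\theta^{-r}<1/\delta$, it adds at most
$$\tau_se^{-\tau_{s-1}}+\tau_h(\delta+2\theta)$$
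to the spend. The first term equals $\tau_1$ for $s=1$ and equals $1$ otherwise. The second tends to $0$ as $\delta\to0$. For small $\delta$, the total over all $k$ classes is thus at most
$$2k\tau_1\le4k\ln^{(h)}(1/\delta).$$

Multiply all rates by a rational number between $4k\ln^{(h)}(1/\delta)$ and $5k\ln^{(h)}(1/\delta)$. The theorem follows with $\kappa=\eta b^{1+1/r}/(20k)$. ∎

**Proof of Proposition 1.** The upper bound follows from Theorem 3.

For the lower bound, take $4r+1$ vertices, let the edges be the singletons, and use uniform weights. This hypergraph satisfies the conditions of Lemma 2 with $K=1$ and $\beta=\eta=1/(4r)$. By (5), its layered market has $\mathrm{OPT}_r=\Omega(\delta^{-1/r})$.

Cycling through the models in ever smaller equal steps approaches the path on which $z_v(t)=t$ for all $v$. Hence
$$\mathrm{OPT}_\infty\le\sum_{j=0}^r m_j\int_0^\infty e^{-\theta^jt}\,dt=\sum_{j=0}^r m_j\theta^{-j}\le r+1 .$$
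The ratio $\mathrm{OPT}_r/\mathrm{OPT}_\infty$ is therefore $\Omega(\delta^{-1/r})$. ∎
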